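# The completion of the Spectral-Grassmann Wasserstein space of dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Spectral-Grassmann optimal transport (SGOT) metric compares dynamical systems through their eigenvalues and the directions of their left and right eigenfunctions. It is not complete, so a Cauchy sequence of systems need not converge to a system. We determine all limits of systems with simple spectrum, for every rank and every dimension of the observable space. The answer is a chain of rank inequalities on the modes whose left and right eigenfunctions have become orthogonal. For $q$ modes in dimension $d$, these inequalities are automatic exactly when $d>2q-2\sqrt q$. A stricter version of them decides, also in infinite dimension, which limits can be reached with bounded forecasts. We then prove that SGOT barycenters always exist in the completion, and that they fail to exist among operators for an open set of inputs. Even the interpolation between two Ornstein–Uhlenbeck processes can blow up at its midpoint.

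## 1 Introduction

A Koopman or transfer operator of finite rank summarizes a dynamical system by a few modes. Each mode consists of an eigenvalue, a right eigenfunction and a left eigenfunction. Germain et al. (2025) put equal mass on the modes and compare systems by optimal transport. The resulting SGOT metric also serves as a loss, which is minimized to average systems and to learn dictionaries of them (Germain et al., 2026). Minimization raises a question that comparison does not. *If a sequence of systems is Cauchy for SGOT, what is its limit, and does the limit still describe any dynamics?*

**Degenerate modes.** The spectral projector of a mode with unit eigenfunctions $\psi,\xi$ is $\psi\xi^*/(\xi^*\psi)$. SGOT records only the line spanned by this projector. The overlap $\xi^*\psi$ can therefore tend to zero along a Cauchy sequence, while the projector diverges. In the limit, left and right eigenfunctions of different modes remain orthogonal. One might expect this to be the only constraint. It is not: diverging projectors must also cancel one another, possibly on several scales.

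**Limits of biorthogonal systems.** We recall the closest results here and give details in Appendix A. Germain et al. (2025) assume that barycenters exist in the closure of their space, without identifying that closure. When the rank equals the dimension, the eigenfunctions are the vertices and facets of a projective simplex. Degenerate triangles and tetrahedra are understood (Schubert, 1880; Babson et al., 2002), but we know of no description of the limits in general dimension. A theorem of Conca and Welker (2019) implies that orthogonality is the only constraint once the dimension is at least twice the rank.

**Contributions.** In Section 3 we give an **exact description of the SGOT completion in every rank and dimension** (Theorem 1). In particular, it describes all limits of the vertices and facets of a simplex. We find the sharp dimension above which orthogonality is the only constraint (Theorem 2), and we characterize the limits of norm-bounded sequences (Theorem 3). We prove that barycenters exist in the completion and that this cannot be improved to existence among operators, even for generic inputs (Theorem 4). Section 4 gives explicit examples.

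## 2 Background

**Spectral decomposition.** Let $\mathcal H$ be a separable complex Hilbert space of dimension $d\le\infty$. We write $\xi^*\psi$ for the inner product, $\Pi_U$ for the orthogonal projector onto $U$, and $\Pi_U^\perp=I-\Pi_U$.

A *configuration* of $q$ modes is a family $(\psi_i,\xi_i)_{i\in[q]}$ of nonzero vectors such that
$$\xi_i^*\psi_j=0\qquad(i\ne j).$$
Put $s_i=\xi_i^*\psi_i$. Mode $i$ is *null* if $s_i=0$, and $N\subset[q]$ denotes the set of null modes. Every other mode has a projector $P_i=\psi_i\xi_i^*/s_i$. A configuration is *regular* if $N=\emptyset$, and *attainable* if it is a norm limit of regular configurations.

A regular configuration and generator eigenvalues $\lambda_i\in\mathbb C$ define a *system* $T$ of rank $q$, with transfer operators
$$T^t=\sum_{i\in[q]}e^{\lambda_it}P_i,\qquad t\ge0 .$$

**The SGOT metric.** Let $\mathcal Z=\mathbb C\times\mathbb P(\mathcal H)\times\mathbb P(\mathcal H)$, with points $z=(\lambda,[\psi],[\xi])$. For $\eta\in(0,1)$ and unit representatives, the ground metric of Germain et al. (2025) is
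$$d_\eta(z,z')=\eta|\lambda-\lambda'|+(1-\eta)\,d_{\mathcal G}(z,z'),\qquad d_{\mathcal G}(z,z')^2=2-2|\psi^*\psi'|^2|\xi^*\xi'|^2 .$$
Here $d_{\mathcal G}$ is the Grassmann distance between the lines spanned by $\psi\xi^*$ and $\psi'\xi'^*$. The metric $d_\eta$ is bi-Lipschitz equivalent to a product metric, so $\mathcal Z$ is complete and separable. A system is represented by
$$\mu(T)=\frac1q\sum_{i\in[q]}\delta_{(\lambda_i,[\psi_i],[\xi_i])},\tag{1}$$
and $d_{\mathcal S}(T,T')=W_p(\mu(T),\mu(T'))$ for a fixed $p\in[1,\infty)$.

**Discrete optimal transport.** By Birkhoff's theorem, $W_p$ between uniform measures on $q$ points, with repetitions allowed, is a minimum over permutations. These measures therefore form a closed subset of the complete space $\mathcal P_p(\mathcal Z)$. In this subset, convergence means convergence of the atoms after relabeling.

**Rank identities.** We use two classical formulas (Marsaglia and Styan, 1974):
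$$\operatorname{rank}\begin{pmatrix}A&B\\C&D\end{pmatrix}=\operatorname{rank}A+\operatorname{rank}(D-CA^{-1}B)\quad\text{for invertible }A,\tag{2}$$
$$\operatorname{rank}\begin{pmatrix}A&B\\C&0\end{pmatrix}=\operatorname{rank}B+\operatorname{rank}C+\operatorname{rank}(\Pi_{\ker B^*}A\,\Pi_{\ker C}).\tag{3}$$
Both follow from block elimination, and they hold for bounded operators when $B$ and $C$ have finite rank. We also use that rank cannot increase in a norm limit.

## 3 Completion of the SGOT space

**Problem setting and assumptions.**

**(A1, Simple spectrum)** The eigenvalues $\lambda_i$ of a system are distinct. Germain et al. (2026) make the same assumption. At a repeated eigenvalue, the subspace used in the original definition depends on a choice of eigenbasis. Eigenvalues may still collide in the limit.

**(A2, Bounded rank)** We fix a finite $r\le d$ and let $\mathcal S_r$ be the set of systems of rank $q\in[r]$.

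We identify $T$ with $\mu(T)$. The completion $\overline{\mathcal S}_r$ is then the closure of $\mathcal S_r$ in $\mathcal P_p(\mathcal Z)$.

**Cascades.** For $F\subset[q]$, let
$$U_F=\operatorname{span}\{\psi_i:i\in F\},\qquad V_F=\operatorname{span}\{\xi_i:i\in F\},\qquad \sigma(F)=|F|-\dim U_F-\dim V_F .$$
Let $\beta\in\{0,1,\dots,\infty\}$. A *$\beta$-cascade* of a set $F$ is a chain $\emptyset=F_0\subsetneq\dots\subsetneq F_\ell=F$, together with nonzero complex weights $(w_i)_{i\in F}$, such that for every $j\in[\ell]$
$$\operatorname{rank}\Big(\Pi^\perp_{U_{F_{j-1}}}\Big[\sum_{i\in F_j\setminus F_{j-1}}w_i\,\psi_i\xi_i^*\Big]\Pi^\perp_{V_{F_{j-1}}}\Big)\le\beta+\sigma(F_{j-1}).\tag{4}$$
The empty set has the trivial cascade.

Thus the first group of modes must cancel up to rank $\beta$. Each later group must cancel modulo the earlier eigenfunctions, with an allowance that grows with the number of linear relations among them.

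**Theorem 1.** *Let $q\le d$. A configuration of $q$ modes is attainable if and only if its null set has a $(d-q)$-cascade. Consequently, $\overline{\mathcal S}_r$ consists exactly of the measures (1) with $q\in[r]$, arbitrary $\lambda_i\in\mathbb C$, and a configuration of this kind.*

*Sketch of proof.* For a regular configuration, $I-\sum_iP_i$ has rank $d-q$. We sort the null modes by the speed at which their projectors diverge. Reading this rank constraint at each scale gives (4).

Conversely, the last inequality in (4) yields an explicit perturbation that makes the last group non-null. It preserves the linear relations among the earlier groups, so it can be repeated. The full proof is in Appendix B. ∎

**Dimension threshold.** The next result says when the cascade condition can be dropped.

**Theorem 2.** *Let $q\le d$. Every configuration of $q$ modes is attainable if and only if*
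$$d>2q-2\sqrt q .$$

The proof is in Appendix B.3. In an infinite-dimensional RKHS, the completion is therefore obtained by keeping biorthogonality and discarding the normalization $\xi_i^*\psi_i=1$. This also determines what happens without the rank bound (A2).

**Corollary 1.** *Let $d=\infty$. A measure $\mu\in\mathcal P_p(\mathcal Z)$ is a limit of systems whose ranks tend to infinity if and only if there is a closed subspace $U$ such that $\psi\in U$ and $\xi\in U^\perp$ for $\mu$-almost every $(\lambda,[\psi],[\xi])$.*

*Proof.* With unit representatives, $k(z,z')=|\xi^*\psi'|^2$ is bounded and continuous. Its integral against $\mu(T)\otimes\mu(T)$ is at most $1/q$. Hence $k$ vanishes on $\operatorname{supp}\mu\times\operatorname{supp}\mu$, and we take for $U$ the closed span of the right vectors in the support.

Conversely, the empirical measures of $\mu$ converge to it almost surely in $W_p$. Each of them comes from a configuration, which is attainable by Theorem 2. ∎

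In such a limit all modes are null. So if an operator has infinitely many modes and $\sup_i\|P_i\|<\infty$, as for a normal operator, its spectral truncations have no SGOT-Cauchy subsequence.

**Limits with bounded forecasts.** Consider a measure $\mu$ of the form (1), built on any configuration of $q\le d$ modes. Let $N_\lambda=\{i\in N:\lambda_i=\lambda\}$. Call $t>0$ *non-aliasing* if $e^{\lambda_it}\neq e^{\lambda_jt}$ whenever $\lambda_i\ne\lambda_j$. This excludes at most countably many times.

**Theorem 3.** *For every $d\le\infty$, the following are equivalent.*

*(a) There are systems $T_n\to\mu$ of rank $q$ such that $T_n^t$ converges in operator norm, locally uniformly in $t\ge0$.*

*(b) There are systems $T_n\to\mu$ of rank $q$ and a non-aliasing $t$ such that $\sup_n\|T_n^t\|<\infty$.*

*(c) Every $N_\lambda$ has a $0$-cascade, and the sums $\sum_\lambda U_{N_\lambda}$ and $\sum_\lambda V_{N_\lambda}$ are direct.*

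The proof is in Appendix C. If (c) fails, then $\|T_n^t\|\to\infty$ for every approximating sequence of rank $q$ and every non-aliasing $t$. Condition (c) does not involve $d$. The most constrained case $d=q$ of Theorem 1 thus governs bounded limits even in an infinite-dimensional RKHS.

**Barycenters.** Let $p=2$. Given finitely many systems $T_k$ and positive weights $\gamma_k$ summing to one, a *barycenter* is a minimizer over $\overline{\mathcal S}_r$ of
$$J(\mu)=\sum_k\gamma_k\,W_2^2(\mu,\mu(T_k)).$$
By density, any minimizer over $\mathcal S_r$ is a barycenter.

**Theorem 4.**

*(a) A barycenter always exists, also when $d=\infty$.*

*(b) Let $r\ge6$, $d>2r-2\sqrt r$ and $\gamma\in(0,1)\setminus\{\frac12\}$. There is a nonempty open set of pairs $(T_0,T_1)\in\mathcal S_r\times\mathcal S_r$ for which every barycenter with weights $(1-\gamma,\gamma)$ has a null mode. For these pairs, $J$ has no minimizer in $\mathcal S_r$.*

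*Sketch of proof.* For (a), unitary invariance reduces the problem to finite dimension. For (b), we take strongly non-normal inputs of ranks 2 and 3. The optimal masses force two modes of the barycenter to be transported to the same input modes. A local convexity argument shows that these two modes coincide, and two coinciding modes are null. The full proof is in Appendix D. ∎

## 4 Examples

### 4.1 A cross-ratio obstruction

Let $e_1,\dots,e_4$ be orthonormal. Take four distinct numbers $a_i$ and four distinct numbers $b_i$, and set
$$\psi_i=e_1+a_ie_2,\qquad \xi_i=e_3+\bar b_ie_4 .$$
All four modes are null, and $\psi_i\xi_i^*$ has coordinates $(1,a_i,b_i,a_ib_i)$.

Any three of these vectors are independent, since $(a-a_j)(b-b_k)$ vanishes at modes $j,k$ and at no other. A $0$-cascade therefore exists exactly when all four are dependent. This means that a nonzero polynomial $c_0+c_1a+c_2b+c_3ab$ vanishes at all four points $(a_i,b_i)$. Such a polynomial cannot factor, so it defines a Möbius map sending each $a_i$ to $b_i$.

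The condition is thus that the two quadruples have the same cross-ratio. If the cross-ratios differ, the configuration is not attainable when $d=4$. It is attainable when $d\ge5$, but only with diverging forecasts, whatever the eigenvalues are.

### 4.2 Jordan blocks

For every $c\ne0$, the systems with generators $\begin{pmatrix}0&c\\0&\varepsilon\end{pmatrix}$ converge to $\delta_{(0,[e_1],[e_2])}$ as $\varepsilon\to0$. The limit does not depend on $c$. Hence no metric that extends SGOT to defective operators can be norm-continuous at these Jordan blocks.

### 4.3 Interpolation of Ornstein–Uhlenbeck processes

Let $T_m$ be the system of $dX_t=-\tau(X_t-m)\,dt+dW_t$, with $\tau>0$, on the RKHS of the kernel $1+xy$. This space has orthonormal basis $(1,x)$, and we take $r=d=2$. Writing $m=\cot\phi$, the two modes are
$$\big(0,\ [1,0],\ [\sin\phi,\cos\phi]\big),\qquad\big(-\tau,\ [-\cos\phi,\sin\phi],\ [0,1]\big).\tag{5}$$

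**Proposition 1.** *Let $m>\max\{1,\,4(1-\eta)/(\eta\tau)\}$ and $\gamma\in(0,1)$. The barycenter of $T_m$ and $T_{-m}$ with weights $(1-\gamma,\gamma)$ is unique. For $\gamma\ne\frac12$ it is $T_{m_\gamma}$, where $|m_\gamma|>1$ and*
$$m_\gamma-\frac1{m_\gamma}=\frac{1}{1-2\gamma}\Big(m-\frac1m\Big).$$
*For $\gamma=\frac12$ it is not a system, and every minimizing sequence satisfies $\|T_n^t\|\to\infty$ for all $t>0$.*

The interpolation moves the potential well from $m$ to $-m$ through infinity, rather than through the origin. The proof is in Appendix D.2.

## 5 Conclusion

Cascades of rank inequalities describe both the completion of the SGOT space and the part of it that can be reached with bounded forecasts. Barycenter problems always have solutions in the completion, but these solutions need not be operators. An algorithm that minimizes an SGOT loss should therefore monitor the overlaps $|\xi_i^*\psi_i|$ of its unit eigenfunctions. We leave open the complexity of finding a cascade, and whether barycenters are regular for almost all inputs of one common rank.

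## Appendix A. Related work

**SGOT and barycenters.** Germain et al. (2025) introduce the metric and the barycenter problem. In their Appendix D.1 they assume existence in the closure. Germain et al. (2026) optimize over the manifold of regular configurations, and their oracle inequality excludes degeneration by a conditioning assumption.

The existence theorems of Agueh and Carlier (2011) and Le Gouic and Loubes (2017) concern unconstrained measures, whereas biorthogonality couples the atoms. We borrow the multi-marginal lower bound of Agueh and Carlier in Appendix D. Nonexistence caused by diverging rank-one terms is familiar from tensor approximation (de Silva and Lim, 2008).

**Spaces of simplices.** Schubert (1880) treats $d=q=3$. Babson et al. (2002) give local equations and a desingularization for $d=q=4$, and show that incidence relations do not suffice there. Their spaces record faces of all dimensions. Theorem 1 concerns only vertices and facets, but it holds in every dimension and also for $q<d$.

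A one-step $0$-cascade with $\dim U_N+\dim V_N=|N|$ is classical Gale duality (Eisenbud and Popescu, 2000). The cross-ratio relation in Section 4.1 is its four-point case. Sorting a degeneration by orders of vanishing is a standard device, used for instance for complete collineations (Thaddeus, 1999).

**Orthogonal representations.** Configurations lie in a variety of the kind introduced by Lovász, Saks and Schrijver (1989). Its graph is the crown graph, $K_{q,q}$ minus a perfect matching. The general bound of Conca and Welker (2019, Theorem 1.3 and Lemma 5.4) makes the defining ideal prime for $d\ge2q$. They also use crown graphs as obstructions to primality.

The proof of Theorem 2 applies to families that contain zero vectors, and the regular configurations form an irreducible open set. So for $d\geq q$ this complex variety is irreducible exactly when $d>2q-2\sqrt q$. Casabella and Sammartano (2025) obtain thresholds of a similar shape for complete graphs.

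**Exceptional points.** Self-orthogonality of eigenvectors at defective eigenvalues is well known (Ashida et al., 2020). Wilkinson (1972) shows that a matrix with a very ill-conditioned eigenvalue is close, relative to its norm, to one with a multiple eigenvalue. This corresponds to the fact that a single null mode has no $0$-cascade.

## Appendix B. Proofs for the completion

We write $\Psi_F,\Xi_F:\mathbb C^F\to\mathcal H$ for the maps with columns $\psi_i$ and $\xi_i$, $i\in F$.

### B.1 Auxiliary results

**Invariance.** The rank in (4) is the rank of the tensor $\sum w_i\,\psi_i\otimes\bar\xi_i$ modulo $U_{F_{j-1}}$ and $V_{F_{j-1}}$. Hence the cascades of $F$ depend only on $\ker\Psi_F$ and $\ker\Xi_F$.

For invertible $G$, consider the change $(\psi_i,\xi_i)\mapsto(G\psi_i,(G^*)^{-1}\xi_i)$. It preserves overlaps, cascades and attainability, and it conjugates each $P_i$ by $G$.

**Normalization.** Put $Q=I-\sum_{i\notin N}P_i$ and $G=(Q^*Q+\sum_{i\notin N}P_i^*P_i)^{1/2}$. The operator $G$ is invertible because $Q+\sum_{i\notin N}P_i=I$. Moreover $G^2P_i=P_i^*P_i=P_i^*G^2$, so $GP_iG^{-1}$ is self-adjoint.

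We may therefore assume that the $P_i$, $i\notin N$, are mutually orthogonal self-adjoint projectors. All vectors of the null modes then lie in the orthogonal complement $E$ of their ranges, and
$$\dim E=d-q+|N|.\tag{6}$$
Perturbing the null modes inside $E$ preserves their orthogonality to the other modes.

**Lemma 1.** *Let regular configurations $(\psi_i^n,\xi_i^n)$ converge to $(\psi_i,\xi_i)$. Suppose that a bounded sequence of operators $A_n$ satisfies $\operatorname{rank}(A_n-\sum_iP_i^n)\le\beta<\infty$. Then the null set $N$ of the limit has a $\beta$-cascade.*

*Proof.* Pass to a subsequence along which every ratio $s_i^n/s_k^n$ converges in $\mathbb C\cup\{\infty\}$. Write $i\preceq k$ when the limit is finite. This is a total preorder on $N$. Let $B_1,\dots,B_\ell$ be its classes in increasing order, and let $F_j=B_1\cup\dots\cup B_j$.

Fix $j$, put $F=F_{j-1}$, and let $\varepsilon_n=s_k^n$ for some $k\in B_j$. Then $\varepsilon_n\to0$, and:

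- $s_i^n/\varepsilon_n\to0$ for $i\in F$;
- $\varepsilon_n/s_i^n$ has a finite limit $w_i\ne0$ for $i\in B_j$;
- $\varepsilon_n/s_i^n\to0$ for $i\notin F_j$.

Consequently, as operators on $\mathbb C^F\oplus\mathcal H$,
$$\begin{pmatrix}\varepsilon_n^{-1}\operatorname{diag}(s_i^n)_{i\in F}&(\Xi_F^n)^*\\ \Psi_F^n&\varepsilon_n\big(A_n-\sum_{i\notin F}P_i^n\big)\end{pmatrix}\longrightarrow\begin{pmatrix}0&\Xi_F^*\\ \Psi_F&-\sum_{i\in B_j}w_i\psi_i\xi_i^*\end{pmatrix}.$$
On the left, the Schur complement of the upper left block is $\varepsilon_n(A_n-\sum_iP_i^n)$. By (2), the left side has rank at most $|F|+\beta$.

By (3), the rank of the limit is $\dim U_F+\dim V_F$ plus the left side of (4). Comparing the two ranks gives (4). ∎

**Lemma 2.** *Let $E$ be a Hilbert space, and let $X:\mathbb C^a\to E$ and $Y:\mathbb C^b\to E$ satisfy $X^*Y=0$. Suppose that $M\in\mathbb C^{a\times b}$ satisfies*
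$$\operatorname{rank}\begin{pmatrix}M&X^*\\Y&0\end{pmatrix}\le\dim E .$$
*Then there are maps $X_\varepsilon\to X$ and $Y_\varepsilon\to Y$ into $E$, as $\varepsilon\downarrow0$, such that $X_\varepsilon^*Y_\varepsilon=\varepsilon^2M$.*

*Proof.* Decompose $E=\operatorname{ran}X\oplus\operatorname{ran}Y\oplus E_0$ orthogonally. By (3), the matrix $\Pi_{\ker X}M\,\Pi_{\ker Y}$ has rank at most $\dim E_0$. It therefore equals $X_1^*Y_1$ for some maps $X_1,Y_1$ into $E_0$.

With $^+$ denoting the pseudo-inverse, set
$$Y_2=(X^*)^+M,\qquad X_2=(\Pi_{\ker X}MY^+)^* .$$
Then $\operatorname{ran}Y_2\subset\operatorname{ran}X$ and $\operatorname{ran}X_2\subset\operatorname{ran}Y$. Also
$$X^*Y_2=\Pi^\perp_{\ker X}M,\qquad X_2^*Y=\Pi_{\ker X}M\,\Pi^\perp_{\ker Y}.$$
Let $X_\varepsilon=X+\varepsilon X_1+\varepsilon^2X_2$ and $Y_\varepsilon=Y+\varepsilon Y_1+\varepsilon^2Y_2$. Since the three summands of $E$ are orthogonal,
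$$X_\varepsilon^*Y_\varepsilon=\varepsilon^2(X^*Y_2+X_1^*Y_1+X_2^*Y)=\varepsilon^2M .\qquad∎$$

### B.2 Proof of Theorem 1

**Necessity.** If $d=\infty$, condition (4) is vacuous. Otherwise, apply Lemma 1 with $A_n=I$ and $\beta=d-q$.

**Sufficiency.** We use induction on the length $\ell$ of the cascade. If $\ell=0$, the configuration is regular.

Let $\ell\ge1$ and normalize as in B.1. Put $F=F_{\ell-1}$, $B=N\setminus F$ and $W=\operatorname{diag}(w_i)_{i\in B}$. Let $O_U$ and $O_V$ have as columns orthonormal bases of $U_F$ and $V_F$. Define
$$Y=[\Psi_B,\ O_U],\qquad X=[\Xi_B,\ O_V],\qquad M=\begin{pmatrix}W^{-1}&0\\0&0\end{pmatrix}.$$
All modes in $N$ are null, so $X^*Y=0$. We eliminate $W^{-1}$ by (2), and then use (3), (4) and (6):
$$\operatorname{rank}\begin{pmatrix}M&X^*\\Y&0\end{pmatrix}=|B|+\operatorname{rank}\begin{pmatrix}0&O_V^*\\O_U&-\Psi_BW\Xi_B^*\end{pmatrix}\le|B|+|F|+d-q=\dim E .$$

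Lemma 2 provides $Y_\varepsilon=[\Psi_B^\varepsilon,O_U^\varepsilon]$ and $X_\varepsilon=[\Xi_B^\varepsilon,O_V^\varepsilon]$. For the modes in $B$, take the columns of $\Psi_B^\varepsilon$ and $\Xi_B^\varepsilon$. For $i\in F$, take
$$\psi_i^\varepsilon=O_U^\varepsilon O_U^*\psi_i,\qquad \xi_i^\varepsilon=O_V^\varepsilon O_V^*\xi_i .$$
Leave the modes outside $N$ unchanged.

Since $X_\varepsilon^*Y_\varepsilon=\varepsilon^2M$, for small $\varepsilon>0$ this is a configuration with null set exactly $F$. The maps $O_U^\varepsilon$ and $O_V^\varepsilon$ are then injective, so $\ker\Psi_F$ and $\ker\Xi_F$ are unchanged. Thus $F$ keeps its $(d-q)$-cascade of length $\ell-1$, and the new configuration is attainable by induction. Attainable configurations form a closed set, so we may let $\varepsilon\to0$.

**The completion.** A convergent sequence in $\mathcal S_r$ has a subsequence of constant rank. By Section 2, its atoms converge after relabeling, and then so do suitably scaled eigenfunctions. The limit is therefore a measure (1) on an attainable configuration.

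Conversely, every such measure is a limit of systems, because tuples of distinct eigenvalues are dense in $\mathbb C^q$. ∎

### B.3 Proof of Theorem 2

The case $d=\infty$ follows from Theorem 1, so let $d<\infty$.

**Above the threshold.** We use induction on $n=|N|$, the case $n=0$ being trivial. Let $n\ge1$ and normalize as in B.1. Let $K=\ker\Xi_N$ and $L=\ker\Psi_N$ have dimensions $k$ and $l$. Since $U_N\perp V_N$,
$$c:=\dim E-(n-k)-(n-l)\ge0 .$$
We claim that some nonzero diagonal matrix $D$ satisfies $\operatorname{rank}(\Pi_KD\,\Pi_L)\le c$.

This is clear if $c\ge\min(k,l)$. Otherwise, the maps $L\to K$ of rank at most $c$ form an irreducible cone of codimension $(k-c)(l-c)$. The function $x-2\sqrt x$ increases on $[1,\infty)$, so $d-q>q-2\sqrt q\ge n-2\sqrt n$. Together with (6), this gives
$$(k-c)+(l-c)=n-(d-q)-c<2\sqrt n .$$
Hence the codimension is less than $n$.

If the linear map $D\mapsto\Pi_KD|_L$ has a nonzero kernel, the claim holds. If not, its image has dimension $n$. By the affine dimension theorem (Hartshorne, 1977, Proposition I.7.1), codimensions are subadditive for irreducible subvarieties of affine space that meet. The image and the cone both contain $0$, so they meet in positive dimension. This proves the claim.

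By (3), Lemma 2 applies with $X=\Xi_N$, $Y=\Psi_N$ and $M=D$. It yields arbitrarily close configurations with fewer null modes, and these are attainable by induction.

**At or below the threshold.** Suppose $q\le d\le2q-2\sqrt q$, so that $q\ge4$. Put $k=\lfloor(2q-d)/2\rfloor$ and $l=\lceil(2q-d)/2\rceil$. Then $k\le l<q$ and $kl=\lfloor(2q-d)^2/4\rfloor\ge q$. Define
$$K=\operatorname{span}\{(j^a)_{j\in[q]}:0\le a<k\},\qquad L=\operatorname{span}\{(j^{kb})_{j\in[q]}:0\le b<l\}.$$
These spaces have dimensions $k$ and $l$. Neither contains a coordinate vector, since a nonzero polynomial of degree at most $q-2$ cannot have $q-1$ roots.

If $D$ is diagonal and $\Pi_KD\,\Pi_L=0$, then $\sum_jD_{jj}\,j^s=0$ for all $0\le s<kl$. Since $kl\ge q$, the Vandermonde determinant forces $D=0$.

As $(q-k)+(q-l)=d$, there are maps $\Xi,\Psi:\mathbb C^q\to\mathcal H$ with kernels $K,L$ and orthogonal ranges. Their columns are nonzero and form a configuration.

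Suppose that regular configurations $(\Psi_n,\Xi_n)$ converge to it. Let $S_n=\Xi_n^*\Psi_n$ and $\varepsilon_n=\|S_n\|\to0$. Along a subsequence,
$$\begin{pmatrix}S_n/\varepsilon_n&\Xi_n^*\\ \Psi_n&\varepsilon_nI\end{pmatrix}\longrightarrow\begin{pmatrix}D&\Xi^*\\ \Psi&0\end{pmatrix}$$
with $D$ diagonal and nonzero. By (2), the left side has rank $q+(d-q)=d$. By (3), the limit has rank $d+\operatorname{rank}(\Pi_KD\,\Pi_L)>d$. This is a contradiction. ∎

## Appendix C. Proof for bounded limits

We prove Theorem 3. Clearly (a) implies (b).

**(b) implies (c).** Relabel and rescale so that the eigenvalues and eigenfunctions of $T_n$ converge. For each limiting eigenvalue $\lambda$, put $Q_\lambda^n=\sum_{i:\lambda_i=\lambda}P_i^n$.

We first show that $Q_\lambda^n$ is bounded. Let $f$ equal $1$ near $e^{\lambda t}$, and let it equal $0$ near $0$ and near the other values $e^{\lambda_it}$. This is possible because $t$ is non-aliasing.

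For large $n$, let $f_n$ be the Hermite interpolation polynomial of $f$ at the $q+1$ nodes $0,e^{\lambda_1^nt},\dots,e^{\lambda_q^nt}$. Divided differences of a holomorphic function are continuous in the nodes, including where nodes merge. So the coefficients of $f_n$ are bounded, and $Q_\lambda^n=f_n(T_n^t)$ is bounded.

Apply Lemma 1 to the modes with $\lambda_i=\lambda$, taking $A_n=Q_\lambda^n$ and $\beta=0$. This gives a $0$-cascade of $N_\lambda$.

Boundedness also gives $Q_\lambda^n(\psi_i-\psi_i^n)\to0$. Hence $Q_\lambda^n\psi_i$ tends to $\psi_i$ if $\lambda_i=\lambda$, and to $0$ otherwise. If $\sum_{\lambda'}u_{\lambda'}=0$ with $u_{\lambda'}\in U_{N_{\lambda'}}$, applying $Q_\lambda^n$ and passing to the limit gives $u_\lambda=0$. The same argument with $(Q_\lambda^n)^*$ treats the spaces $V_{N_\lambda}$.

**(c) implies (a).** By Sylvester's rank inequality, the left side of (4) is at least $\sigma(F_{j-1})-\sigma(F_j)$. The last step of a $0$-cascade therefore gives $\sigma(N_\lambda)\ge0$, that is,
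$$\dim U_{N_\lambda}+\dim V_{N_\lambda}\le|N_\lambda|.\tag{7}$$

Both (a) and (c) are invariant under the changes in B.1, so we normalize as there. The spaces $U_N$ and $V_N$ are orthogonal, and each is a direct sum over $\lambda$. A further change that acts separately on $U_N$ and on $V_N$ makes all the spaces $U_{N_\lambda}$ and $V_{N_\lambda}$ mutually orthogonal.

By (6) and (7), we can enlarge the spaces $U_{N_\lambda}\oplus V_{N_\lambda}$ to mutually orthogonal subspaces $E_\lambda\subset E$ of dimension $|N_\lambda|$. Theorem 1, applied in $E_\lambda$, approximates the modes of $N_\lambda$ by regular configurations in $E_\lambda$. These have as many modes as dimensions, so
$$\sum_{i\in N_\lambda}P_i^n=\Pi_{E_\lambda}.$$

Keep the eigenfunctions of the modes outside $N$ fixed. Choose distinct $\lambda_i^n\to\lambda_i$ such that $|\lambda_i^n-\lambda_i|\,\|P_i^n\|\to0$. The resulting systems converge to $\mu$, and
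$$T_n^t\longrightarrow\sum_\lambda e^{\lambda t}\,\Pi_{E_\lambda}+\sum_{i\notin N}e^{\lambda_it}P_i$$
locally uniformly in $t$. ∎

## Appendix D. Proofs for barycenters

### D.1 Existence

We prove Theorem 4(a). Let $\mathcal H_0$ be the span of all input eigenfunctions. Fix a subspace $\mathcal H_1\supset\mathcal H_0$ of dimension $\min(d,\dim\mathcal H_0+2r)$.

For each $T\in\mathcal S_r$, some unitary that fixes $\mathcal H_0$ pointwise maps all eigenfunctions of $T$ into $\mathcal H_1$. This does not change $J$. So there is a minimizing sequence of constant rank with eigenfunctions in $\mathcal H_1$.

Its eigenvalues are bounded, because $J$ is bounded along it and every atom has mass at least $1/r$. Since $\mathbb P(\mathcal H_1)$ is compact, a subsequence converges. Its limit is a barycenter. ∎

### D.2 Two inputs

For atoms $x,y\in\mathcal Z$ and $\gamma\in(0,1)$, define
$$f_{x,y}(z)=(1-\gamma)\,d_\eta(z,x)^2+\gamma\,d_\eta(z,y)^2,\qquad h(x,y)=\inf_{\mathcal Z}f_{x,y}.$$
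Gluing optimal plans from a measure $\mu$ to the two inputs gives a random triple $(z,x,y)$ with
$$J(\mu)=\mathbb E f_{x,y}(z)\ge\mathbb E\,h(x,y).\tag{8}$$

**Lemma 3.** *Let $x=(\lambda,[u],[\xi])$ and $y=(\lambda,[v],[\xi])$, with unit vectors and $u^*v=\cos\alpha$, where $0<\alpha\le\pi/2$. Then*
$$h(x,y)=(1-\eta)^2(1-\rho),\qquad\rho=\sqrt{1-4\gamma(1-\gamma)\sin^2\alpha}.$$
*If $\alpha<\pi/2$, every minimizing sequence of $f_{x,y}$ converges to $(\lambda,[\psi],[\xi])$. Here $\psi$ is the top eigenvector of $R=(1-\gamma)uu^*+\gamma vv^*$, and it is a combination of $u$ and $v$ with positive coefficients. The same holds with left and right vectors exchanged.*

*Proof.* For $z=(\lambda',[\psi'],[\xi'])$ with unit representatives,
$$f_{x,y}(z)\ge\eta^2|\lambda'-\lambda|^2+2(1-\eta)^2\big(1-(\psi'^*R\psi')\,|\xi^*\xi'|^2\big),$$
with equality when $\lambda'=\lambda$. The nonzero eigenvalues of $R$ are $(1\pm\rho)/2$. If $\alpha<\pi/2$, then $\rho>0$, so the top eigenvalue is simple and isolated. The matrix of $R$ in the basis $(u,v)$ then has positive entries, so its top eigenvector has positive coefficients. ∎

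**Proof of Proposition 1.** Write $m=\cot\theta$ with $0<\theta<\pi/4$. The inputs are given by (5) with $\phi=\pm\theta$.

For two input atoms with the same eigenvalue, Lemma 3 applies with $\alpha=2\theta$. Both such pairs have the same value
$$h_0\le4\gamma(1-\gamma)(1-\eta)^2\sin^22\theta .$$
For two atoms with different eigenvalues, the eigenvalue term alone gives $h\ge\gamma(1-\gamma)\eta^2\tau^2$. This exceeds $h_0$, by the assumption on $m$ and because $\sin2\theta<2/m$.

By (8), $J\ge h_0$ on all of $\mathcal P_2(\mathcal Z)$. Equality holds only for the uniform measure on the two minimizers from Lemma 3. Diagonalizing $R$ shows that these are the atoms (5), where $2\phi$ is the argument of $(1-\gamma)e^{2i\theta}+\gamma e^{-2i\theta}$. Equivalently,
$$\tan2\phi=(1-2\gamma)\tan2\theta,\qquad|\phi|<\pi/4 .$$
This measure lies in $\overline{\mathcal S}_2$, so it is the unique barycenter. For $\gamma\ne\frac12$, the identity $2\cot2\phi=\cot\phi-\tan\phi$ gives the formula for $m_\gamma$.

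For $\gamma=\frac12$ we have $\phi=0$. Both modes are null and their eigenvalues differ, so condition (c) of Theorem 3 fails. By compactness and uniqueness, every minimizing sequence converges to this measure, and so eventually has rank 2. The limiting eigenvalues are real, so every $t>0$ is non-aliasing. Theorem 3 gives $\|T_n^t\|\to\infty$. ∎

### D.3 Nonexistence on an open set

We prove Theorem 4(b). By Theorem 2, every configuration of at most $r$ modes is attainable. Let $e_1,\dots,e_6$ be orthonormal, and set
$$u_1=\frac{e_1+e_2+e_4}{\sqrt3},\qquad u_2=\frac{e_2+e_3+e_5}{\sqrt3}.$$
Let $\mu_0$ be uniform on the atoms $x_a=(0,[u_a],[e_6])$, $a\in[2]$. Let $\mu_1$ be uniform on the atoms $y_b=(0,[e_b],[e_6])$, $b\in[3]$.

The systems of a given rank form an open subset of $\mathcal S_r$. Indeed, representing a system with a different number of atoms would require repeated atoms, which are null. Hence the pairs of systems of ranks 2 and 3 within distance less than $\varepsilon$ of $(\mu_0,\mu_1)$ form a nonempty open set.

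We show that this set has the required property for small $\varepsilon$. Suppose not. Then there are inputs with atoms $x_a^n\to x_a$ and $y_b^n\to y_b$, and with barycenters
$$\nu_n=\frac1q\sum_{i\in[q]}\delta_{z_i^n}$$
that have no null mode. Passing to a subsequence, we may take $q$ constant. Let $J_n$ be the objective for the $n$-th pair, and write $f_{ab}=f_{x_a,y_b}$ and $f^n_{ab}=f_{x_a^n,y_b^n}$.

**Step 1: the transport plans.** Let $\mathcal E=\{11,12,22,23\}$. We have $u_a^*e_b=1/\sqrt3$ for $ab\in\mathcal E$, and $u_a^*e_b=0$ otherwise. By Lemma 3, $h(x_a,y_b)$ has a common value $h_0$ on $\mathcal E$ and is larger elsewhere.

The only coupling of $\mu_0$ and $\mu_1$ supported on $\mathcal E$ has masses
$$(\pi_{11},\pi_{12},\pi_{22},\pi_{23})=\big(\tfrac13,\tfrac16,\tfrac16,\tfrac13\big).$$
For $ab\in\mathcal E$, let $z_{ab}=(0,[\psi_{ab}],[e_6])$ minimize $f_{ab}$, with $\|\psi_{ab}\|=1$. The vectors $u_1,u_2,e_1,e_2,e_3$ are independent, and $\mathcal E$ is the edge set of a path on them. So the four vectors $\psi_{ab}$ are independent.

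The measure $\nu=\sum\pi_{ab}\delta_{z_{ab}}$ comes from a configuration of six null modes, so it lies in $\overline{\mathcal S}_r$. Therefore $\limsup J_n(\nu_n)\le\lim J_n(\nu)\le h_0$.

Glue any two optimal plans from $\nu_n$ to the inputs, obtaining random indices $(i,a,b)$. Since $\sqrt{f_{ab}^n}\to\sqrt{f_{ab}}$ uniformly, we get $\mathbb E f_{ab}(z_i^n)\to h_0$. By Lemma 3, with probability tending to one, $ab\in\mathcal E$ and $z_i^n$ lies in any prescribed neighborhood of $z_{ab}$. In particular, the law of $ab$ tends to $\pi$.

Each index $i$ has probability $1/q$. So, along a subsequence, $[q]$ splits into groups $G_{ab}$ of size $q\pi_{ab}$, with $z_i^n\to z_{ab}$ for $i\in G_{ab}$. In particular, 6 divides $q$.

By Birkhoff's theorem, both optimal plans can now be chosen as maps on $[q]$. The preceding argument applies to these maps, so for large $n$ they send $G_{ab}$ to $x_a^n$ and $y_b^n$. Thus
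$$J_n(\nu_n)=\frac1q\sum_{ab\in\mathcal E}\ \sum_{i\in G_{ab}}f_{ab}^n(z_i^n).\tag{9}$$

**Step 2: eliminating the eigenvalues.** Fix $ab\in\mathcal E$. Let $\phi_0,\phi_1\in(0,\pi/2)$ be the angles from $\psi_{ab}$ to $u_a$ and to $e_b$. Stationarity of the Rayleigh quotient of $R$ gives $(1-\gamma)\sin2\phi_0=\gamma\sin2\phi_1$.

If also $(1-\gamma)\sin\phi_0=\gamma\sin\phi_1$, then $\phi_0=\phi_1$ and $\gamma=\frac12$, which is excluded. Assume that $(1-\gamma)\sin\phi_0>\gamma\sin\phi_1$. In the other case, exchange the roles of $x_a^n$ and $y_b^n$ below.

For $z=(\lambda,[\psi],[\xi])$, put $g_0=(1-\eta)d_{\mathcal G}(z,x_a^n)$ and $g_1=(1-\eta)d_{\mathcal G}(z,y_b^n)$. Let $\lambda_x,\lambda_y$ be the eigenvalues of $x_a^n,y_b^n$, and let $\omega_n=\eta|\lambda_x-\lambda_y|\to0$. The value of $f^n_{ab}$ at $\lambda=\lambda_x$ is
$$\varphi_{ab}^n(\psi,\xi)=(1-\gamma)g_0^2+\gamma(\omega_n+g_1)^2 .$$
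The triangle inequality and convexity of the square give
$$f_{ab}^n(z)\ge\varphi^n_{ab}(\psi,\xi)+2\eta|\lambda-\lambda_x|\,\big[(1-\gamma)g_0-\gamma(\omega_n+g_1)\big].$$
The bracket is positive near $z_{ab}$ for large $n$. So $f^n_{ab}\ge\varphi^n_{ab}$ there, with equality at $\lambda=\lambda_x$.

**Step 3: local convexity.** Use the affine chart $\psi_{ab}^*\psi=1$, $e_6^*\xi=1$, centered at $(\psi_{ab},e_6)$. Near the center, $g_0$ and $g_1$ are bounded away from zero. Hence $\varphi_{ab}^n$ converges in $C^2$, on a fixed ball, to
$$2(1-\eta)^2\Big(1-\frac{\psi^*R\psi}{\|\psi\|^2\|\xi\|^2}\Big).$$
At the center this function has zero gradient. Its Hessian there is coercive, because the top eigenvalue of $R$ is simple and isolated.

So the functions $\varphi_{ab}^n$ are uniformly strongly convex on a smaller fixed ball, for large $n$. Their gradients tend to zero along any sequence of points that converges to the center.

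**Step 4: merging modes.** Write $(\psi_i,\xi_i)$ for the chart coordinates of $z_i^n$, omitting $n$. Let $(\bar\psi_{ab},\bar\xi_{ab})$ be their average over $G_{ab}$, and put
$$\Delta_n=\sum_{ab\in\mathcal E}\ \sum_{i\in G_{ab}}\big(\|\psi_i-\bar\psi_{ab}\|^2+\|\xi_i-\bar\xi_{ab}\|^2\big)\longrightarrow0 .$$
Replacing each pair by its group average lowers the sum of the $\varphi_{ab}^n$ by at least $c\Delta_n$, where $c>0$ is independent of $n$.

Averages from different groups remain biorthogonal. Within a group of size $g\ge2$, the relations $\xi_i^*\psi_j=0$ for $i\ne j$ give
$$g(g-1)\,\bar\xi_{ab}^{\,*}\bar\psi_{ab}=\sum_{i\in G_{ab}}(\xi_i-\bar\xi_{ab})^*(\psi_i-\bar\psi_{ab})=O(\Delta_n).$$

The four vectors $\bar\psi_{ab}$, together with $e_6$, converge to an independent family. So there are bounded vectors $\chi_{ab}\perp e_6$ with $\chi_{ab}^*\bar\psi_{ab}=1$ that are orthogonal to the other three $\bar\psi$'s. For each group of size at least two, replace $\bar\xi_{ab}$ by
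$$\bar\xi_{ab}-(\bar\psi_{ab}^{\,*}\bar\xi_{ab})\,\chi_{ab}.$$
This vector lies in the chart and is orthogonal to all four $\bar\psi$'s. The correction has size $O(\Delta_n)$, so by Step 3 it changes the cost by $o(\Delta_n)$.

Give every index of $G_{ab}$ the resulting pair of vectors and the eigenvalue selected in Step 2. This is a configuration, so it defines a point $\tilde\nu_n\in\overline{\mathcal S}_r$. Transporting it as in (9) gives
$$J_n(\tilde\nu_n)\le J_n(\nu_n)-\frac{c-o(1)}{q}\,\Delta_n .$$
Since $\nu_n$ is a barycenter, $\Delta_n=0$ for large $n$.

The group $G_{11}$ has $q/3\ge2$ elements. Two distinct modes $i,j$ of $\nu_n$ therefore have the same vectors, and $\xi_i^*\psi_i=\xi_i^*\psi_j=0$. This contradicts the choice of $\nu_n$. ∎

**Repeated eigenvalues.** The two nonexistence results do not depend on (A1). Germain et al. (2025) represent a repeated eigenvalue by a subspace of dimension at least two. Such a subspace is at Grassmann distance at least $1$ from every line, so the corresponding atom costs at least $(1-\eta)^2>h_0$. Its mass is at least $1/r$, so (8) and Step 1 exclude it from any minimizer.
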